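# Exhaustive Nonlinear Sufficient Dimension Reduction with Random Objects: FCCov-Net with a Transport Penalty and One Extra Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fréchet Cumulative Covariance Net (FCCov-Net) of Yuan, Wang and Yu (2025) is an unbiased method of nonlinear sufficient dimension reduction: its outputs are functions of the true reduction. We show that its outputs need not be sufficient, however many are used, and that a small change removes the defect. Suppose that the conditional law of a metric space valued response is a Lipschitz function of a $d$-dimensional nonlinear index. Use $m\ge d+1$ outputs, and add to the loss any positive multiple of the squared Wasserstein distance from the output law to a Gaussian or uniform law. Then every local minimizer of the population loss in $L_2$ is sufficient, and an explicit function of it generates exactly the central $\sigma$-field. No decoder is fitted, and no completeness, finite rank or eigengap condition is imposed. The number $d+1$ cannot be lowered. We also bound the information lost by an approximate minimizer, for every joint distribution, and deduce a nonasymptotic rate of sufficiency for ReLU networks. The same method shows that distance covariance maximization under a normality constraint is sufficient with $2d+1$ outputs.

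## 1 Introduction

Sufficient dimension reduction (SDR) replaces a predictor $X$ by a few statistics that carry all of its information about a response $Y$. The linear theory began with Li (1991). Lee, Li and Chiaromonte (2013) formulated the nonlinear problem through the central $\sigma$-field $\mathcal G_{Y|X}$, the smallest sub-$\sigma$-field of $\sigma(X)$ given which $X$ and $Y$ are independent. A representation $f$ is *unbiased* if $\sigma\{f(X)\}\subseteq\mathcal G_{Y|X}$, and *sufficient* if
$$Y\perp\!\!\!\perp X\mid f(X).\tag{1}$$
It is *exhaustive* if it is both. Only (1) justifies discarding $X$, since even a constant is unbiased.

Responses such as distributions and covariance matrices lie in metric spaces (Petersen and Müller, 2019), and Ying and Yu (2022) extended SDR to them. For Euclidean responses, Huang et al. (2024) and Chen et al. (2024) train a neural network to maximize a measure of dependence between $f(X)$ and $Y$. Yuan, Wang and Yu (2025) combine these directions. Their FCCov-Net maximizes a covariance with indicators of metric balls, under a penalty that whitens the outputs. They prove unbiasedness and convergence rates, and they set the number of outputs equal to the structural dimension $d$. Whether the outputs satisfy (1) is left open.

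Our motivating example shows the difficulty. Let the law of $Y$ depend strongly on $|X_1|$ and weakly on the sign of $X_1$. Whitening makes the outputs uncorrelated, but it allows all of them to be functions of $|X_1|$, and the objective prefers this. The sign is then lost. In manifold learning this is the problem of repeated eigendirections (Blau and Michaeli, 2017).

Existing guarantees avoid the difficulty in two ways. The exhaustiveness theorem of Lee et al. (2013) assumes completeness and uses the whole range of an operator. It yields finitely many predictors when the operator has finite rank, as assumed in Kim and Li (2026); see also Choi, Tang and Li (2026). That rank is typically infinite, even for a single index model with Gaussian noise. Alternatively, one can fit the regression of $Y$ on the representation inside the objective (Fukumizu, Bach and Jordan, 2009; Tang and Li, 2024). Global optima are then sufficient by construction, but a decoder is required.

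We prove that dependence maximization becomes exhaustive, with no decoder, once the outputs are encouraged to fill one more dimension than the model has. Our contributions are as follows.

- For every $m$, there is a polynomial single index model in which no minimizer of the FCCov-Net loss with $m$ outputs is sufficient (Theorem 4.1).

- After an arbitrarily small Wasserstein penalty is added, every local minimizer with $m\ge d+1$ outputs is sufficient. An explicit function of it, which consists of $m$ conditional expectations, is exhaustive (Theorem 4.2). This fails for $m=d$ (Theorem 4.3).

- For every $d$, the distance covariance objective of Huang et al. (2024) gives sufficient representations when $m\ge2d+1$ (Theorem 4.4).

- A model-free inequality converts optimization error into a bound on lost information (Theorem 5.1). It gives a finite-sample rate of sufficiency for the empirical minimizer over a class of networks (Theorem 5.2).

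Several ideas have precedents outside SDR. Matching a representation to a reference law is used by Bojanowski and Joulin (2017), Huang et al. (2024) and Balestriero and LeCun (2025). Klindt, LeCun and Balestriero (2026) prove identifiability for such a method under a Gaussian latent model.

The threshold $d+1$ is familiar from embedding theory. Almost every linear map into $\mathbb R^m$ is almost surely injective for a measure of Hausdorff dimension below $m$ (Barański, Gutman and Śpiewak, 2020). This says nothing about the map that an objective selects, and Theorem 4.1 shows that whitening can select an exceptional one.

Finally, with the output law fixed, our objective is an inner product Gromov–Wasserstein problem. Dumont, Lacombe and Vialard (2025) linearize that problem and obtain a deterministic solution when $m$ is at least the *linear* dimension of the other space, which here is the rank of the operator above. The preprint arXiv:2612.32627 extends their result to all optimal couplings. We use the same linearization, and replace the linear dimension by the intrinsic one through a quantitative use of its remainder. Murray and Pickarski (2024) use local perturbations for the converse question of whether an optimal embedding is a function of the data.

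Section 2 fixes notation. Section 3 introduces a measure of lost information. Section 4 presents the objective functions and the main theorem, Section 5 gives the nonasymptotic bounds, and Section 6 concludes. All proofs are in the Supplementary Material that follows.

## 2 Preliminaries

### 2.1 Notation

The response takes values in a separable metric space $(\mathcal Y,d_{\mathcal Y})$. The observed predictor is $X_0\in\mathbb R^p$. We give the network one further input $\xi\sim U[0,1]$, independent of $(X_0,Y)$, and write $X=(X_0,\xi)$. This does not change the central $\sigma$-field, and it makes $P_X$ atomless. All $\sigma$-fields are compared modulo null sets.

We identify a function $f$ with $f(X)$ and write $P_f$ for its law. Euclidean and Hilbert norms are denoted by $|\cdot|$. On $\{L_2(P_X)\}^m$ we put $(f,g)=E(f^\top g)$ and $\|f\|^2=(f,f)$. Local optima always refer to this norm. The Wasserstein distances are $\mathcal W_1$ and $\mathcal W_2$.

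Throughout, $\mu$ is a reference law on $\mathbb R^m$ with mean zero, covariance $I_m$ and a bounded density. Examples are $N(0,I_m)$ and the uniform law $\mu_\square$ on $[-\sqrt3,\sqrt3]^m$.

### 2.2 Neural Networks

**Definition 2.1.** $\mathcal F(\mathcal L,\mathcal S,B)$ is the class of ReLU networks from $\mathbb R^{p+1}$ to $\mathbb R^m$ with depth at most $\mathcal L$, at most $\mathcal S$ nonzero parameters, and outputs truncated to $[-B,B]$.

We use two published facts.

1. A function on $[0,1]^p$ with bounded $\beta$-Hölder norm can be approximated uniformly within $\eta$ by a network of depth $O(\log\eta^{-1})$ with $O(\eta^{-p/\beta}\log\eta^{-1})$ nonzero parameters (Schmidt-Hieber, 2020, Theorem 5).
2. A fixed architecture with one output has pseudo-dimension $O(\mathcal S\mathcal L\log\mathcal S)$ (Bartlett et al., 2019).

There are only $\mathcal S^{O(\mathcal S)}$ sparsity patterns, so the second bound also holds for each coordinate of $\mathcal F(\mathcal L,\mathcal S,B)$.

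## 3 Residual FCCov: A Measure of Lost Information

### 3.1 Fréchet Cumulative Covariance

Let $\bar Y,\tilde Y$ be independent copies of $Y$. Yuan et al. (2025) define
$$\operatorname{FCCov}(U\mid Y)=E\big[\operatorname{cov}^2\{U,\ I(d_{\mathcal Y}(Y,\tilde Y)<d_{\mathcal Y}(\bar Y,\tilde Y))\mid\bar Y,\tilde Y\}\big].$$
We write this in the separable Hilbert space $\mathbb H=L_2(P_Y\otimes P_Y)$. Put
$$\varphi(y)(a,b)=I\{d_{\mathcal Y}(y,b)<d_{\mathcal Y}(a,b)\},\qquad \Phi=E\{\varphi(Y)\mid X\}-E\varphi(Y).$$
Then $|\Phi|\le1$, and $\operatorname{FCCov}(h\mid Y)=|E(h\Phi)|^2$ for $h\in L_2(P_X)$. Define
$$(Th)(x)=\langle\Phi(x),E(h\Phi)\rangle,$$
and let $T$ act on vectors coordinatewise. Note that $Th=E\{g(Y)\mid X\}$ for a bounded function $g$.

**Assumption 1.** If $g\in L_2(P_Y)$ and $\operatorname{FCCov}\{g(Y)\mid Y\}=0$, then $g$ is almost surely constant.

**Remark 3.1.** Assumption 1 holds for every law on a subset of a Hilbert space, and on a complete finite-dimensional Riemannian manifold (Section S.1). This covers the Euclidean, Hellinger, univariate Wasserstein, Log-Cholesky and affine-invariant metrics.

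Yuan et al. state the property for all separable spaces, but some condition is needed. Davies (1971) constructed distinct laws $P_1,P_2$ that agree on all balls, and $P_Y=(P_1+P_2)/2$ with $g=dP_1/dP_Y$ violates it.

Our positive results hold for any bounded feature map in place of $\varphi$. Every separable metric space admits one that satisfies Assumption 1, namely $y\mapsto(2^{-k}I(y\in O_k))_{k\ge1}$ for a countable base $(O_k)$ closed under finite intersections.

### 3.2 The Residual

**Definition 3.2.** The residual FCCov of a representation $f$ is
$$\operatorname{Res}(f)=\sup\{\operatorname{FCCov}(h\mid Y):\ h\in L_2(P_X),\ Eh^2\le1,\ E(h\mid f)=0\}.$$

This is the strongest dependence on $Y$ left in a predictor that is orthogonal to every function of $f$.

**Lemma 3.3.** *We have $\operatorname{Res}(f)=\sup_{|e|=1}E\operatorname{Var}(\langle e,\Phi\rangle\mid f)$. Under Assumption 1, $\mathcal G_{Y|X}=\sigma(\Phi)$, and $f$ is sufficient if and only if $\operatorname{Res}(f)=0$.*

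## 4 Exhaustive FCCov-Net for Nonlinear SDR

### 4.1 The FCCov Based Objective Function

Every countably generated $\sigma$-field is generated by one real function. The structural dimension therefore has meaning only under a regularity condition, which we place on the link.

**Assumption 2.** $P(Y\in\cdot\mid X)=Q_{f_0(X)}$ for a measurable map $f_0$ into a set $\Theta\subseteq\mathbb R^d$, and $\Gamma(\theta)=\int\varphi\,dQ_\theta$ is locally Lipschitz from $\Theta$ to $\mathbb H$.

It suffices that $\theta\mapsto Q_\theta$ be locally Lipschitz in total variation. Nothing is assumed about the smoothness of $f_0$ or the law of $f_0(X)$.

For $\lambda>0$ and $f\in\{L_2(P_X)\}^m$, the loss of Yuan et al. is
$$L_F(f)=-J(f)+\lambda\|\operatorname{Var}(f)-I_m\|_F^2,\qquad J(f)=\sum_{j=1}^m\operatorname{FCCov}(f_j\mid Y)=(f,Tf).$$

**Theorem 4.1.** *For every $m$ there is a model satisfying Assumptions 1 and 2 with $d=1$ in which, for every $\lambda>0$, no minimizer of $L_F$ is sufficient. Its conditional density is a polynomial in the predictor.*

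### 4.2 Objective Function With Transport Regularization

For $\lambda>0$ and $\tau>0$, define
$$L(f)=L_F(f)+\tau\,\mathcal W_2^2(P_f,\mu).\tag{2}$$
The new term does not involve $Y$. The following is our main result.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, and let $m\ge d+1$. For all $\lambda,\tau>0$, the loss $L$ has a global minimizer, and every local minimizer $f$ has the following properties.*

*(a) $Y\perp\!\!\!\perp X\mid f(X)$.*

*(b) $\sigma(Tf)=\mathcal G_{Y|X}$.*

*(c) There is an optimal transport map $\zeta$ from $P_f$ to $\mu$ such that*
$$Tf=\tau\{f-\zeta(f)\}+2\lambda\{\operatorname{Var}(f)-I_m\}f.\tag{3}$$

The raw output may use its spare dimensions for noise, so it need not be unbiased. Formula (3) removes this noise exactly. The result $Tf$ is a vector of conditional expectations, so it inherits the smoothness of the model. Every $m>d$ recovers the same $\sigma$-field, so an upper bound on $d$ is all that is needed.

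The proof uses Assumption 2 only to place $\Phi$ in a set of Hausdorff dimension less than $m$. For an $\alpha$-Hölder link, the theorem therefore holds with $m>d/\alpha$.

The mechanism is a competition between two scales. Cut the range of $Tf$ into about $\delta^{-d}$ cells of diameter $\delta$. The penalty spreads $f$ over $m$ dimensions, so within a typical cell $f$ varies by an amount $D\gtrsim\delta^{d/m}$. Permuting the values of $f$ within cells changes neither penalty, and lowers the linear part of $J$ by $O(\delta D)$. If $Tf$ misses some information, sorting the values according to that information raises the quadratic part of $J$ by a multiple of $D^2$. When $d<m$, the gain exceeds the cost for small $\delta$.

**Theorem 4.3.** *Let $m=d$ and $\mu=\mu_\square$. There is a polynomial model satisfying Assumptions 1 and 2 in which, for all $\lambda,\tau>0$, no global minimizer of $L$ is sufficient.*

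### 4.3 Distance Covariance

The sorting argument also applies when the dependence measure is nonlinear in the output. Let $X'$ be an independent copy of $X$, and put
$$\mathcal V(f)=-E\big[\langle\Phi(X),\Phi(X')\rangle\,|f(X)-f(X')|\big].$$
In this subsection $\varphi$ may be any feature map into a separable Hilbert space with $E|\varphi(Y)|^2<\infty$, and Assumptions 1 and 2 refer to that map. Suppose that $Y$ is Euclidean and integrable, and that $\langle\varphi(y),\varphi(y')\rangle=|y|+|y'|-|y-y'|$. Then $\mathcal V(f)$ is the squared distance covariance between $f(X)$ and $Y$. Maximizing it subject to $P_f=N(0,I_m)$ is the population problem of Huang et al. (2024).

**Theorem 4.4.** *Let Assumptions 1 and 2 hold, and let $m\ge2d+1$. Every local maximizer of $\mathcal V$ on $\{f:P_f=\mu\}$ is sufficient.*

### 4.4 Sample Version

Given $n$ independent observations, let $B_{kl}=\{y:d_{\mathcal Y}(y,Y_l)<d_{\mathcal Y}(Y_k,Y_l)\}$. With the subscript $n$ denoting empirical quantities, put
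$$L_n(f)=-\frac1{n^2}\sum_{j=1}^m\sum_{k,l=1}^n\operatorname{cov}_n^2\{f_j,I(Y\in B_{kl})\}+\lambda\|\operatorname{Var}_n(f)-I_m\|_F^2+\tau\mathcal W_2^2(P_{n,f},\mu).$$
Sorting distances, as in Yuan et al., evaluates the first term in $O(n^2\log n)$ operations. Our estimator $\hat f$ is any measurable choice that minimizes $L_n$ over a network class $\mathcal F_n$ to within $1/n$.

## 5 Nonasymptotic Convergence Rate

Let $0<r\le1$ and $0\le\varepsilon\le r^2$. We call $f$ *$(\varepsilon,r)$-optimal* if
$$L(f+h)\ge L(f)-\varepsilon\quad\text{whenever }\|h\|\le r.$$
We measure the complexity of the regression by the quantization error
$$q_N=\inf_{v_1,\dots,v_N\in\mathbb H}E\min_{i\le N}|\Phi-v_i|^2 .$$

**Theorem 5.1.** *For every joint law of $(X_0,Y)$ and every $(\varepsilon,r)$-optimal $f$ with $\|f\|\le B$,*
$$\operatorname{Res}(f)\le C\inf_{N\ge1}\big\{N^{2/m}(\varepsilon+q_N)\big\}^{m/(3m+2)},$$
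*where $C$ depends only on $m,\mu,\lambda,\tau,r,B$. In particular, if $q_N\le KN^{-2/d}$ for all $N$, with $d<m$, then*
$$\operatorname{Res}(f)\le C'\varepsilon^{(m-d)/(3m+2)},\tag{4}$$
*where $C'$ also depends on $K$.*

No eigenvalue of $T$ enters the constants. The first bound covers models that are only close to being $d$-dimensional. Read in reverse, (4) says that a representation with residual $\rho$ has a nearby competitor whose loss is lower by a fixed power of $\rho$, up to a constant factor.

**Assumption 3.** $X_0\in[0,1]^p$, and the functions $x\mapsto\langle e,\Phi(x)\rangle$ with $|e|=1$ have uniformly bounded $\beta$-Hölder norm. In Assumption 2, $\Theta$ is bounded and $\Gamma$ is Lipschitz.

**Theorem 5.2.** *Let Assumptions 2 and 3 hold, with $m\ge d+1$, $\mu=\mu_\square$ and $\tau>2\lambda$. Put $\kappa=\max(p/\beta,2m)$ and $\eta_n=n^{-1/(\kappa+2)}$. Let $\mathcal F_n=\mathcal F(C_0\log n,\ C_0\eta_n^{-\kappa}\log n,\ C_0)$ for a sufficiently large constant $C_0$. Then:*

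*(a) $E\{L(\hat f)-\min L\}=O(\eta_n\log^2n)$.*

*(b) $E\operatorname{Res}(\hat f)=O\{(\eta_n\log^2n)^{(m-d)/(3m+2)}\}$.*

The rates of Chen et al. (2024) and Yuan et al. (2025) are faster, but they measure the distance to the leading eigenfunctions. By Theorem 4.1, those can be insufficient even when known exactly. Part (b) bounds the information that is lost.

## 6 Conclusion

Whitening does not guarantee sufficiency for any number of outputs. A transport penalty of any positive strength guarantees it with $d+1$ outputs, at every local minimizer, and identifies the central $\sigma$-field.

Our local minimizers are taken in function space, so the behavior of gradient descent on network weights is a separate question. The constants deteriorate as $\tau\to0$. We do not claim that the exponents in Section 5, or the number $2d+1$ in Theorem 4.4, are optimal.

## Supplementary Material

### S.1 Proofs for Section 3

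*Proof of Lemma 3.3.* We have $\operatorname{FCCov}(h\mid Y)=\sup_{|e|=1}\{E(h\langle e,\Phi\rangle)\}^2$. Exchanging the suprema over $h$ and $e$ gives the formula. Thus $\operatorname{Res}(f)=0$ exactly when $\Phi$ is $\sigma(f)$-measurable.

If $\mathcal G\subseteq\sigma(X)$ is sufficient, then $\Phi$ is $\mathcal G$-measurable. For the converse, Assumption 1 says that the constants and the functions $\langle e,\varphi(\cdot)\rangle$ span a dense subspace of $L_2(P_Y)$. If $\Phi$ is $\mathcal G$-measurable, then so is $E\{g(Y)\mid X\}$ for every $g$ in this subspace, and hence for every $g\in L_2(P_Y)$. So $\mathcal G$ is sufficient. ∎

*The two cases in Remark 3.1.* Suppose that $\operatorname{FCCov}\{g(Y)\mid Y\}=0$, and put $\nu=(g-Eg)P_Y$. For $P_Y$-almost every $b$, the function $G(t)=\nu\{d_{\mathcal Y}(\cdot,b)<t\}$ vanishes on a set $R_b$ of full measure for the law of $d_{\mathcal Y}(Y,b)$.

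Fix $t$. If $R_b\cap[t,\infty)$ is empty, then $G(t)=\nu(\mathcal Y)=0$. Otherwise choose $t_k$ in this set decreasing to its infimum, and equal to the infimum if that is attained. The intervals $[t,t_k)$ decrease to a set disjoint from $R_b$, so $G(t)=\lim G(t_k)=0$. Hence $\nu$ vanishes on all balls centered at $b$.

On a manifold, the differentiation theorem for Radon measures (Federer, 1969, §§2.8–2.9) gives $\nu=0$. In a Hilbert space we obtain $\iint e^{-|y-b|^2}d\nu(y)\,d\nu(b)=0$. This forces $\nu=0$, because the Gaussian kernel is integrally strictly positive definite on a separable Hilbert space (Ziegel, Ginsbourger and Dümbgen, 2024). ∎

### S.2 Three Elementary Lemmas

Events below are Borel subsets of the predictor space. Since $P_X$ is atomless, an event has subevents of every smaller probability. Moreover, two events of equal positive probability are isomorphic modulo null sets.

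Let $u\in L_2(P_X)$ and $s>0$. An *$s$-separated family* for $u$ consists of disjoint events $E_i^+,E_i^-$, $i\le N$, such that $P(E_i^+)=P(E_i^-)$ and
$$u(x)-u(x')\ge s\qquad(x\in E_i^+,\ x'\in E_i^-).$$
We write $E_i=E_i^+\cup E_i^-$ and call $\pi=\sum_iP(E_i^+)$ the *mass* of the family. Null pairs are discarded.

**Lemma S.1 (sorting).** *Given such a family and $f\in\{L_2(P_X)\}^m$, let $c_i$ be a coordinatewise median of $f$ on $E_i$, and put $D=\sum_i\int_{E_i}|f-c_i|\,dP$. There are functions $f^\uparrow,f^\downarrow$ with the following properties.*

*(i) Both equal $f$ outside $\bigcup E_i$, and both have the same law as $f$ on each $E_i$. The law of $f^\downarrow$ on $E_i^\pm$ is the law of $f^\uparrow$ on $E_i^\mp$.*

*(ii) $E\{u(f_j^\uparrow-f_j^\downarrow)\}\ge sD/m$ for some $j$.*

*(iii) For $f'\in\{f^\uparrow,f^\downarrow\}$, we have $E|f'-f|\le2D$ and $\|f'-f\|^2\le4\int_{\bigcup E_i}|f|^2dP$.*

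*Proof.* Choose $j$ such that $D_j=\sum_i\int_{E_i}|f_j-c_{ij}|\,dP\ge D/m$. Split $E_i$ into halves $F_i^\pm$ of equal probability, with $f_j\ge c_{ij}$ on $F_i^+$ and $f_j\le c_{ij}$ on $F_i^-$.

Let $\sigma$ be a measure preserving bijection that maps each $E_i^\pm$ onto $F_i^\pm$. Let $\iota$ be a measure preserving involution that exchanges $E_i^+$ and $E_i^-$. Both are the identity elsewhere. Put $f^\uparrow=f\circ\sigma$ and $f^\downarrow=f^\uparrow\circ\iota$. Then (i) holds, and (iii) follows from it by the triangle inequality. Finally,
$$E\{u(f_j^\uparrow-f_j^\downarrow)\}=\sum_i\int_{E_i^+}(u-u\circ\iota)(f_j^\uparrow-f_j^\uparrow\circ\iota)\,dP\ge sD_j.\qquad∎$$

The next lemma is the usual volume bound of quantization theory (Graf and Luschgy, 2000).

**Lemma S.2 (spread).** *Let $Z$ have law $\mu$, and let $E_1,\dots,E_N$ be disjoint events of total probability at least $\pi$. Then for all $z_i\in\mathbb R^m$,*
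$$\sum_i\int_{E_i}|Z-z_i|\,dP\ge c_\mu\,\pi^{1+1/m}N^{-1/m}.$$

*Proof.* Since $\mu$ has a bounded density, there is $c>0$ such that a ball of radius $cP(E_i)^{1/m}$ has $\mu$-measure at most $P(E_i)/2$. The $i$th integral is therefore at least $(c/2)P(E_i)^{1+1/m}$. Sum over $i$ and use Jensen's inequality. ∎

**Lemma S.3 (choice of scale).** *Let $\rho$ be a Borel measure of total mass $0<|\rho|<\infty$ on a separable metric space, carried by a set of Hausdorff dimension less than $t$. For infinitely many $k$, there are at most $2^{(k+1)t}$ disjoint Borel sets of diameter at most $2^{-k}$ whose union has mass at least $|\rho|/k^2$.*

*Proof.* Given $k_0\ge2$, cover the set by open balls with radii $r_l>0$ such that $2r_l\le2^{-k_0}$ and $\sum_l(2r_l)^t\le1$. At most $2^{(k+1)t}$ of them have $2^{-k-1}<2r_l\le2^{-k}$. Since $\sum_{k\ge2}k^{-2}<1$, one of these groups, with $k\ge k_0$, covers mass at least $|\rho|/k^2$. Make its members disjoint. ∎

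### S.3 The Key Inequality

In this section $f$ is $(\varepsilon,r)$-optimal, $\|f\|\le B$, and $W=Tf$. Constants depend only on $m,\mu,\lambda,\tau,r,B$. Put
$$Z_f=f+\tau^{-1}\big[2\lambda\{\operatorname{Var}(f)-I_m\}(f-Ef)-W\big].\tag{5}$$
We will use the identity
$$J(f+h)=J(f)+2(W,h)+J(h).\tag{6}$$

**Lemma S.4.** *There are a Borel map $\zeta$ and a function $Z$ of $X$ with law $\mu$ such that*
$$\|Z_f-\zeta(f)\|+\|Z_f-Z\|\le C\sqrt\varepsilon.$$
*If $\varepsilon=0$, then $Ef=0$, the map $\zeta$ is an optimal transport map from $P_f$ to $\mu$, and (3) holds.*

*Proof.* Let $Z$ be any random vector with law $\mu$, possibly defined on an extension of the probability space. Put $\eta=E|f-Z|^2-\mathcal W_2^2(P_f,\mu)$. We bound $\mathcal W_2^2(P_{f+h},\mu)$ by $E|f+h-Z|^2$, and expand the other two terms of $L$, which are polynomials in $h$. For $\|h\|\le r$ this gives
$$-\varepsilon\le L(f+h)-L(f)\le\tau\eta+2\tau\big(Z_f-E(Z\mid X),\,h\big)+C\|h\|^2.$$
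Taking $h$ of norm $t$ in the direction of $E(Z\mid X)-Z_f$, we obtain
$$2\tau\|Z_f-E(Z\mid X)\|\le(\varepsilon+\tau\eta)/t+Ct,\qquad0<t\le r.\tag{7}$$

First let $(f,Z)$ be an optimal coupling, with $Z$ conditionally independent of $X$ given $f$. Then $\eta=0$, and $E(Z\mid X)=\zeta(f)$ for a Borel map $\zeta$. Take $t=\sqrt\varepsilon$ in (7), or let $t\to0$ if $\varepsilon=0$. This gives the first bound.

Next, $\eta$ can be made arbitrarily small with $Z$ a function of $X$. To see this, approximate $f$ in $L_2$ by a simple function. An optimal coupling of that function with $\mu$ can be realized on its level sets, because they are atomless.

If $\varepsilon>0$, take $\eta\le\varepsilon$ and $t=\sqrt\varepsilon$ in (7). If $\varepsilon=0$, then (7) shows that these functions $Z$ converge to $Z_f$ in $L_2$ as $\eta\to0$. So $Z_f=\zeta(f)$ has law $\mu$ and is optimally coupled with $f$. Taking expectations in (5) gives $Ef=0$, and (3) follows. ∎

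**Proposition S.5.** *Let $u=\langle e,\Phi\rangle$ with $|e|=1$, and let $0<s\le2$ and $\delta\ge\sqrt\varepsilon$. Suppose that an $s$-separated family for $u$, with at most $N$ pairs and mass $\pi$, satisfies $|W-w_i|\le\delta$ on $E_i$ for some points $w_i$. Then*
$$\pi^{1+1/m}\le C\,N^{1/m}\,\delta/s^2.\tag{8}$$

*Proof.* Put $\vartheta=\min\{1,r^2/(4B^2)\}$. Replace each $E_i^\pm$ by the fraction $\vartheta$ of it on which $|f|$ is smallest. The mass becomes $\vartheta\pi$, and now $\int_{\bigcup E_i}|f|^2dP\le r^2/4$.

Apply Lemma S.1. Both rearrangements lie within distance $r$ of $f$. They have law $P_f$, so both penalties are unchanged. By (ii), one of them, say $f'$, satisfies $|E\{u(f_j'-f_j)\}|\ge sD/(2m)$. Hence
$$J(f'-f)\ge\{sD/(2m)\}^2.$$
The difference $f'-f$ has integral zero over each $E_i$, so
$$(W,f'-f)=\sum_i\int_{E_i}(W-w_i)^\top(f'-f)\,dP\ge-2\delta D.$$
By optimality and (6),
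$$\varepsilon\ge J(f')-J(f)\ge\{sD/(2m)\}^2-4\delta D.$$
Therefore $D\le16m^2\delta/s^2+2m\sqrt\varepsilon/s\le C\delta/s^2$.

By (5), $Z_f$ is an affine function of $(f,W)$ with coefficients bounded by $C$. Let $z_i$ be the value of that function at $(c_i,w_i)$. Then $|Z_f-z_i|\le C(|f-c_i|+\delta)$ on $E_i$. With $Z$ from Lemma S.4, Lemma S.2 gives
$$c_\mu(\vartheta\pi)^{1+1/m}N^{-1/m}\le\sum_i\int_{E_i}|Z-z_i|\,dP\le C(D+\delta+\sqrt\varepsilon)\le C\delta/s^2.\qquad∎$$

### S.4 Proof of Theorem 4.2

*Local minimizers.* A local minimizer is $(0,r)$-optimal for some $r$, so Lemma S.4 gives (c). In particular, $W=Tf$ is a function of $f$. It is also a linear function of $\Phi$. By Lemma 3.3, both (a) and (b) follow once $\Phi$ is shown to be $\sigma(W)$-measurable.

Suppose that it is not. Since $\mathbb H$ is separable, some $u=\langle e,\Phi\rangle$ with $|e|=1$ is not $\sigma(W)$-measurable. There are then rationals $a$ and $0<s\le2$ such that the measure
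$$\rho(dw)=\min\{P(u\ge a+s\mid W=w),\ P(u\le a\mid W=w)\}\,P_W(dw)$$
is nonzero. By Assumption 2, $W$ lies in a locally Lipschitz image of $\Theta$, which has Hausdorff dimension at most $d$.

Fix $t\in(d,m)$, and take the sets $\Delta_i$ given by Lemma S.3. We can choose
$$E_i^+\subseteq\{W\in\Delta_i,\ u\ge a+s\},\qquad E_i^-\subseteq\{W\in\Delta_i,\ u\le a\},$$
each of probability $\rho(\Delta_i)$. Then (8), with $\delta=2^{-k}$, gives
$$(|\rho|/k^2)^{1+1/m}\le Cs^{-2}\,2^{-k(1-t/m)}$$
for infinitely many $k$. This is impossible, because $t<m$.

*Existence.* We have
$$L(f)\ge-\operatorname{tr}\operatorname{Var}(f)+\lambda\|\operatorname{Var}(f)-I_m\|_F^2+\tau|Ef|^2.$$
So $L$ is bounded below, and a minimizing sequence $(f^{(n)})$ is bounded in $L_2$.

Couple $f^{(n)}$ optimally with $Z^{(n)}\sim\mu$. By tightness, along a subsequence $(\Phi,f^{(n)},Z^{(n)})$ converges in law to some $(\Phi,g,Z)$. The variables $f^{(n)}$ and $f^{(n)\top}Z^{(n)}$ are uniformly integrable, the latter because the law of $Z^{(n)}$ is fixed. Hence their means converge, and $J(f^{(n)})\to J(g)$. By Fatou's lemma, along a further subsequence $\operatorname{Var}(f^{(n)})\to\operatorname{Var}(g)+\Sigma$ with $\Sigma$ positive semidefinite. It follows that
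$$\mathcal W_2^2(P_{f^{(n)}},\mu)\to E|g-Z|^2+\operatorname{tr}\Sigma.$$

The input $\xi$ is independent of $\Phi$. Use it to realize $g$ as a function of $X$ with the required joint law with $\Phi$, together with $G\sim N(0,\Sigma)$ independent of $(\Phi,g)$. Then
$$J(g+G)=J(g),\qquad\operatorname{Var}(g+G)=\operatorname{Var}(g)+\Sigma,\qquad\mathcal W_2^2(P_{g+G},\mu)\le E|g-Z|^2+\operatorname{tr}\Sigma.$$
So $g+G$ is a global minimizer. ∎

### S.5 Proofs of Theorems 4.1 and 4.3

Let $X_1$ have density $|x|$ on $[-1,1]$, so that $X_1^2\sim U[0,1]$. Let $X_2,\dots,X_d$ be uniform on $[-1,1]$, with all coordinates independent. Put $S_0=\sqrt2X_1$, and define $S_1,\dots,S_m$ as follows.

- For Theorem 4.1, $S_j$ is the $j$th orthonormal Legendre polynomial evaluated at $2X_1^2-1$.
- For Theorem 4.3, $S_1=\sqrt3(2X_1^2-1)$ and $S_j=\sqrt3X_j$ for $2\le j\le m=d$. Then $(S_1,\dots,S_m)\sim\mu_\square$.

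In both cases $S_0,\dots,S_m$ are centered and orthonormal, and $S_1,\dots,S_m$ are even in $X_1$.

Let $Y$ take values in the circle $\mathbb R/\mathbb Z$ with arc length distance, with conditional density
$$1+\sqrt2\sum_{j=0}^ma_jS_j(x)\cos\{2\pi(j+1)y\},\qquad a_0=a/2,\quad a_j=(j+1)a\ \ (j\ge1).$$
Here $a>0$ is small enough that the density is positive. Assumption 2 holds, and $Y$ is uniform.

The random ball in FCCov has a uniform center $b$ and an independent radius $\varrho\sim U[0,1/2]$. The integral of $e^{2\pi iky}$ over it is $e^{2\pi ikb}\sin(2\pi k\varrho)/(\pi k)$. Hence
$$\operatorname{FCCov}\{g(Y)\mid Y\}=\sum_{k\ne0}\frac{|\hat g(k)|^2}{2\pi^2k^2}.$$
This verifies Assumption 1. Applied to $g=E(h\mid Y)$, it gives, with $t=a^2/(2\pi^2)$,
$$\operatorname{FCCov}(h\mid Y)=t\sum_{j=1}^m\{E(hS_j)\}^2+\frac t4\{E(hS_0)\}^2.$$

For any $f$, write $\operatorname{tr}\operatorname{Var}(f)=mc^2$ with $c\ge0$. The Bessel, Cauchy–Schwarz and triangle inequalities give, respectively,
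$$J(f)\le tmc^2,\qquad\|\operatorname{Var}(f)-I_m\|_F^2\ge m(c^2-1)^2,\qquad\mathcal W_2^2(P_f,\mu)\ge m(c-1)^2.$$
The function $c(S_1,\dots,S_m)$ attains the first two bounds. In the setting of Theorem 4.3 it also attains the third.

In either theorem, every minimizer must therefore attain the first bound. Its centered coordinates then lie in the span of $S_1,\dots,S_m$, so it is even in $X_1$. Thus $E(S_0\mid f)=0$ and $\operatorname{Res}(f)\ge t/4>0$. ∎

### S.6 Proof of Theorem 4.4

Define $\Psi(z)\in L_2(\mathbb S^{m-1}\times\mathbb R)$ by
$$\Psi(z)(\omega,t)=c_m\{I(\omega^\top z>t)-I(0>t)\}.$$
Choose $c_m$ so that $\langle\Psi(z),\Psi(z')\rangle=|z|+|z'|-|z-z'|$. Since $E\Phi=0$, we have $\mathcal V(g)=|M(g)|^2$, where $M(g)=E\{\Phi\otimes\Psi(g)\}$. Let $f$ be a local maximizer. We need two facts.

First, $\langle M(f),M(g)\rangle=E\langle\Phi,\psi(g)\rangle$, where $\psi(z)=E\{\Phi\,(|f|-|z-f|)\}$ is Lipschitz.

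Second, for $|z|\le R$, the inner product of $\Psi(z)$ with $\omega_jI(|t|\le R)$ is a fixed positive multiple of $z_j$.

Suppose that $\Phi$ is not $\sigma(f)$-measurable. Let $\tilde X$ be a conditionally independent copy of $X$ given $f$, so that $f(\tilde X)=f(X)$. For some $u=\langle e,\Phi\rangle$ with $|e|=1$, and some $a$, $s>0$ and $R$, the event
$$G=\{u(X)\ge a+s,\ u(\tilde X)\le a,\ |f|\le R\}$$
has positive probability.

The pair $(\Phi(X),\Phi(\tilde X))$ lies in a set of Hausdorff dimension at most $2d$. Fix $t\in(2d,m)$, and apply Lemma S.3 to the law of this pair restricted to $G$. We obtain $N\le2^{(k+1)t}$ disjoint sets $\Delta_i$ of diameter at most $\delta=2^{-k}$. Choose points $(v_i^+,v_i^-)\in\Delta_i$, and let $G_i$ be the part of $G$ on which the pair lies in $\Delta_i$. For a small fixed $\vartheta\in(0,1/2]$, put
$$\alpha_i^+(x)=\vartheta P(G_i\mid X=x),\qquad\alpha_i^-(x)=\vartheta P(G_i\mid\tilde X=x),\qquad\chi_i=\langle v_i^+-v_i^-,\psi(f)\rangle.$$
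Since $f(X)=f(\tilde X)$, we have $E\alpha_i^+=E\alpha_i^-$ and $E(\alpha_i^+\chi_i)=E(\alpha_i^-\chi_i)$.

We now use the theorem of Dvoretzky, Wald and Wolfowitz (1951). It says that on an atomless space, finitely many nonnegative functions with sum at most one can be replaced by indicators of disjoint events, preserving their integrals against finitely many given integrable functions. Apply it to the $\alpha_i^\pm$, with the given functions $1$, $\chi_i$ and $I(\alpha_i^\pm=0)$.

This yields events $E_i^\pm\subseteq\{\alpha_i^\pm>0\}$ that form an $s$-separated family for $u$, of mass at least $\vartheta P(G)/k^2$. They satisfy
$$|f|\le R\ \text{ and }\ |\Phi-v_i^\pm|\le\delta\ \text{ on }E_i^\pm,\qquad\int_{E_i^+}\chi_i\,dP=\int_{E_i^-}\chi_i\,dP.$$

Take $f^\uparrow,f^\downarrow$ from Lemma S.1. They have law $\mu$, and they lie in the neighborhood where $f$ is optimal if $\vartheta$ is small. Consider
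$$\ell=E\langle\Phi,\ \psi(f^\uparrow)+\psi(f^\downarrow)-2\psi(f)\rangle.$$
If $\Phi$ is replaced by $v_i^\pm$ on $E_i^\pm$, then by (i) the contribution of $E_i$ becomes $\int_{E_i^-}\chi_i\,dP-\int_{E_i^+}\chi_i\,dP=0$. So $|\ell|\le C\delta D$ by (iii). By (ii) and the second fact, $|M(f^\uparrow)-M(f^\downarrow)|\ge cD$. The constants do not depend on $k$. Expanding the squares,
$$0\ge\mathcal V(f^\uparrow)+\mathcal V(f^\downarrow)-2\mathcal V(f)\ge2\ell+\tfrac12|M(f^\uparrow)-M(f^\downarrow)|^2.$$
Thus $D\le C2^{-k}$. But Lemma S.2, with $Z=f$, gives $D\ge ck^{-2-2/m}2^{-kt/m}$. This is a contradiction for large $k$. So $\Phi$ is $\sigma(f)$-measurable, and Lemma 3.3 applies. ∎

### S.7 Proof of Theorem 5.1

Write $W=Tf=A\Phi$, where $A:\mathbb H\to\mathbb R^m$ is linear with norm at most $B$. By (5) and Lemma S.4, there is a function $\hat W$ of $f$ with $\|W-\hat W\|\le C\sqrt\varepsilon$.

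Fix $N$ and $\gamma>\varepsilon+q_N$, and put $y=N^{2/m}\gamma$. Since $\operatorname{Res}(f)\le1$, we may assume that $y\le1$. Choose $v_1,\dots,v_N$ with $E\min_i|\Phi-v_i|^2\le\gamma$, and put $w_i=Av_i$. Let $i^*$ be the first index of a point $w_i$ nearest to $\hat W$. It is a function of $f$, and
$$|W-w_{i^*}|\le2|W-\hat W|+\min_i|W-w_i|.$$
For $\delta\ge\sqrt\gamma$, the event $G=\{|W-w_{i^*}|\le\delta\}$ therefore satisfies $P(G^c)\le C\gamma/\delta^2$.

Let $u=\langle e,\Phi\rangle$ with $|e|=1$, and let $a_i\in[-1,1]$ be a median of $u$ on $G\cap\{i^*=i\}$. For $0<s\le2$, put
$$E_i^+=G\cap\{i^*=i,\ u\ge a_i+s\}.$$
Since $a_i$ is a median, $G\cap\{i^*=i,\ u\le a_i\}$ contains an event $E_i^-$ of the same probability. Applying (8) to this family, and then repeating the argument for $-u$, gives
$$P(G,\ |u-a_{i^*}|\ge s)\le C(N^{1/m}\delta)^{m/(m+1)}s^{-2m/(m+1)}.$$
The right side is integrable against $2s\,ds$ on $(0,2]$. Hence
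$$E\operatorname{Var}(u\mid f)\le E(u-a_{i^*})^2\le C(N^{1/m}\delta)^{m/(m+1)}+C\gamma/\delta^2.$$

Choose $\delta$ so that $N^{1/m}\delta=y^{(m+1)/(3m+2)}$. Then $\delta\ge\sqrt\gamma$ because $y\le1$, and both terms are multiples of $y^{m/(3m+2)}$. Take the supremum over $e$ and let $\gamma\downarrow\varepsilon+q_N$. For (4), take $N=\lceil\varepsilon^{-d/2}\rceil$, or let $N\to\infty$ if $\varepsilon=0$. ∎

### S.8 Proof of Theorem 5.2

Write $\eta=\eta_n$. For laws supported in a fixed cube, both penalties in (2) are Lipschitz with respect to $\mathcal W_1$.

*Approximation error.* Let $f^*$ be a global minimizer and $W=Tf^*$. By (3),
$$[\tau I_m+2\lambda\{\operatorname{Var}(f^*)-I_m\}]f^*=W+\tau\zeta(f^*).$$
The matrix on the left is at least $(\tau-2\lambda)I_m$, and the right side is bounded. So $f^*$ is bounded. The coordinates of $W$ are $\beta$-Hölder. By Section 2.2, some network $\tilde W$ in $X_0$, of depth $O(\log n)$ and with $O(\eta^{-p/\beta}\log n)$ nonzero parameters, is uniformly within $\eta$ of $W$.

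Cover the range of $\tilde W$ by $O(\eta^{-m})$ grid cubes $\Delta_i$ of side $\eta$, shifted so that their boundaries have probability zero. Round $f^*$ to a grid of mesh $\eta$, which gives a function $\bar f$ with $O(\eta^{-m})$ values $z_k$. For each $i$, divide $[0,1]$ into intervals $I_{ik}$ of lengths $P(\bar f=z_k\mid\tilde W\in\Delta_i)$. Put
$$g=\sum_{i,k}z_k\,I(\tilde W\in\Delta_i,\ \xi\in I_{ik}).$$
Then $g$ and $\bar f$ have the same joint law with the cube containing $\tilde W$. Therefore $\mathcal W_1(P_g,P_{f^*})\le C\eta$ and $|(W,g-f^*)|\le C\eta$. By (6), $L(g)\le L(f^*)+C\eta$.

The indicator of a box $\prod_l[a_l,b_l]$ in $\mathbb R^{m+1}$ is the pointwise limit, as $t\to\infty$, of
$$\Big(1-t\sum_l\{(a_l-z_l)_++(z_l-b_l)_+\}\Big)_+,$$
which is a network with $O(m)$ parameters. There are $O(\eta^{-2m})$ boxes. So $g$ is an $L_2$ limit of members of $\mathcal F_n$ when $C_0$ is large. Since $L$ is continuous, $\inf_{\mathcal F_n}L\le\min L+C\eta$.

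*Statistical error of the penalties.* Each coordinate class of $\mathcal F_n$ has pseudo-dimension $v=O(\eta^{-\kappa}\log^3n)$. Partition the output cube by a grid of mesh $\eta$. Then
$$\mathcal W_1(P_{n,f},P_f)\le C\eta+C\max_U|(P_n-P)(f\in U)|,$$
where $U$ ranges over unions of grid cells. By Sauer's lemma, the sets $\{f\in U\}$ pick out at most $2^{C\eta^{-m}}(Cn/\eta)^{mv}$ subsets of any $n$ points. The Vapnik–Chervonenkis inequality gives
$$E\sup_{f\in\mathcal F_n}\mathcal W_1(P_{n,f},P_f)\le C\eta+C\sqrt{(\eta^{-m}+v\log n)/n}\le C\eta\log^2n.$$

*Statistical error of FCCov.* Let $h$ range over a coordinate class, and put $c_h(B)=\operatorname{cov}\{h,I(Y\in B)\}$. For each fixed set $B$, the empirical covariance differs from $c_h(B)$ by at most $C\sqrt{v\log n/n}$ in expected supremum over $h$. Conditioning on observations $k$ and $l$ gives the same bound for $B=B_{kl}$, with an additional $O(1/n)$.

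It remains to compare $n^{-2}\sum_{k,l}c_h^2(B_{kl})$ with $\operatorname{FCCov}(h\mid Y)$. Put $b_B=I_B-P_Y(B)$. For two fresh independent observations,
$$c_h^2(B)=E\{h(X)h(X')\,b_B(Y)b_B(Y')\}.$$
For fixed $(Y,Y')$, the average $n^{-2}\sum_{k,l}b_{B_{kl}}(Y)b_{B_{kl}}(Y')$ is a V-statistic with a bounded kernel that does not involve $h$. Its mean absolute error is $O(n^{-1/2})$. Since $|h|\le C_0$, the remaining difference is $O(n^{-1/2})$ in expected supremum over $h$.

Together these bounds give $E\sup_{\mathcal F_n}|L_n-L|\le C\eta\log^2n$. With the approximation bound, this proves (a).

For (b), Assumption 3 gives $q_N\le CN^{-2/d}$. Put $\varepsilon=L(\hat f)-\min L$. If $\varepsilon\le1$, then $\hat f$ is $(\varepsilon,1)$-optimal and (4) applies. If $\varepsilon>1$, the same bound is trivial. Take expectations and use Jensen's inequality. ∎
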